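# The price of relative sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

A new treatment policy is easier to justify when it differs from the standard of care in only a few coefficients. Estimation and inference for such relatively sparse policies are now available, but the cost of the restriction appears not to have been studied. We ask how much is lost by changing $k$ coefficients, compared with the best change of $\ell_1$ size $B$. In the framework that was developed for inference, with $T+1$ stages and Kullback-Leibler weight $\gamma$, the worst-case loss has order $(1+\gamma)(T+1)B^2/k$. This is the classical sparsification rate, but it is not intrinsic to sparsity. Each of three features of the framework forces a rate of $1/k$ by itself: penalizing the divergence, sharing coefficients across stages, and freezing the unselected coefficients. If we drop the penalty, select at each stage, and let one multiplier rescale the standard-of-care score, the loss becomes $\exp\{-(\kappa(B)+o(1))k\}$, regardless of the number of covariates. We find $\kappa(B)$ exactly. It equals $\operatorname{arsinh}(\pi/B)$ up to a transition at $B=4\pi/3$, and it is asymptotic to $2\pi^2/B^2$ for large $B$.

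## 1 Introduction

Clinicians who are asked to adopt a data-driven treatment policy need to know how it departs from current practice. Behavior-constrained methods, such as Trust Region Policy Optimization (TRPO) (Schulman et al., 2015), keep that departure small. Relative sparsity (Weisenthal et al., 2023a) also makes it easy to describe, since only a few coefficients of a logistic policy move from their behavioral values. Weisenthal et al. (2023b) developed inference for this approach in the multi-stage setting. They add a Kullback-Leibler (KL) penalty, use one coefficient vector at all stages, and refit the selected coefficients while freezing the rest. Weisenthal (2026) refined the variance estimator. These studies show a trade-off between value and sparsity in selection diagrams, but they do not bound it.

The general tool for such trade-offs is Maurey's sampling argument (Pisier, 1981; Barron, 1993). For a smooth loss, it replaces a predictor of $\ell_1$ norm $B$ by a $k$-sparse predictor at a cost of $O(B^2/k)$, and this order is unimprovable for squared loss (Shalev-Shwartz et al., 2010). One might expect the same answer here. The value, however, is linear in the treatment probabilities of each stage. It is therefore enough to approximate the target policy by a *mixture* of sparse policies, even if no single one is close to it.

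This connects the question to Bernoulli factories (Keane and O'Brien, 1994), where analytic functions can be simulated with an exponentially decaying number of coin tosses (Nacu and Peres, 2005); for later developments, see Holtz et al. (2011), Koskela et al. (2025), and Taylor (2026). Related tools are polynomial approximation of the logistic function (Shalev-Shwartz et al., 2011) and approximation with controlled Bernstein coefficients (Vinayak et al., 2019; Güntürk and Li, 2022). These constructions yield polynomials or general functions of binary inputs. We need a probability mixture of *linear* rules in real-valued covariates, and we want the exact exponent.

We make four contributions. First, we find the worst-case price of relative sparsity in the framework of Weisenthal et al. (2023b), up to a constant that depends only on overlap. Second, we show that the KL penalty, stationarity, and freezing each force a price of order $1/k$. Third, in our main result, we show that without them the price is exponentially small, and we determine the exponent. Fourth, we show that logarithmically many changes then suffice to learn a policy with nearly root-$n$ regret.

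Together, these results identify the design choices that determine how long the explanation of a nearly optimal policy must be.

## 2 Notation

Subscripts $0$ and $n$ distinguish population objectives from their estimators, and $E_n$ is the sample average. We write $\sigma(y)=\operatorname{expit}(y)$ and let $\Lambda$ be a standard logistic variable, so that $\sigma(y)=P(\Lambda<y)$. The KL divergence between Bernoulli laws with logits $u$ and $y$ is

$$kl(u,y)=\log(1+e^y)-\log(1+e^u)-\sigma(u)(y-u).$$

As a function of $y$, it is 1-Lipschitz and has second derivative at most $1/4$. The Chebyshev polynomials are defined by $\mathsf T_j(\cos\vartheta)=\cos j\vartheta$. The vectors $e_i$ are the standard basis. Constants $C$ may change from line to line, and $\gtrsim$ hides an absolute constant.

## 3 Background

### 3.1 Decision processes

A trajectory is $(S_0,A_0,\dots,S_T,A_T,S_{T+1})$, with states $S_t\in\mathbb R^K$ and actions $A_t\in\{0,1\}$. There are $H=T+1$ decisions. As in Weisenthal et al. (2023b), transitions may depend on the whole history. The return is $G=\sum_{t=0}^TR(S_t,A_t,S_{t+1})$.

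A policy $\theta=(\theta^{(0)},\dots,\theta^{(T)})$ treats at stage $t$ with probability $\sigma(\theta^{(t)\top}S_t)$. Its value is $V_0(\theta)=E_\theta G$. A policy is *stationary* if all the $\theta^{(t)}$ agree, and we then identify it with a single vector. The standard of care is a stationary policy $b$.

### 3.2 TRPO and relative sparsity

For $\gamma\ge0$, the TRPO objective is

$$M_0(\theta)=V_0(\theta)-\gamma KL_0(\theta),\qquad KL_0(\theta)=E_b\sum_{t=0}^T kl\big(b^\top S_t,\theta^{(t)\top}S_t\big).$$

Weisenthal et al. (2023b) subtract a weighted version of $\lambda\|\beta-b\|_1$ from $M_0(\beta)$ in order to select a set $\mathcal A$ of covariates. They then maximize $M_0$ over stationary policies whose coefficients outside $\mathcal A$ equal those of $b$.

With unit weights and $G\in[0,1]$, the penalized maximizer satisfies $\|\beta-b\|_1\le1/\lambda$. An $\ell_1$ ball around $b$ is therefore a natural benchmark.

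## 4 Methodological Contributions

### 4.1 Four relatively sparse designs

Let the first coordinate of the state be the constant 1. Call $\delta\in\mathbb R^K$ a *$k$-change* if it has at most $k$ nonzero entries besides the first. Define

$$\Theta_k^{\rm fr}=\{b+\delta:\delta\text{ is a }k\text{-change}\},\qquad \Theta_k^{\rm re}=\{cb+\delta:c\in\mathbb R,\ \delta\text{ is a }k\text{-change}\}.$$

We call these sets *frozen* and *recalibrated*. Recalibration adds one parameter, which says how much weight to put on the existing clinical score. The same device is used to update risk models (Cox, 1958; Steyerberg et al., 2004).

A *design* uses one of these two sets. It is either *stationary*, with one vector for all stages, or *stagewise*, with a separate vector, and so a separate selection of $k$ covariates, at each stage. The design of Weisenthal et al. (2023b) is frozen and stationary. We attach a number $\Omega$ to each design:

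| $\Omega$ | Frozen | Recalibrated |
|---|---|---|
| Stationary | $\gamma H+T+1$ | $\gamma H+T$ |
| Stagewise | $\gamma H+1$ | $\gamma H$ |

### 4.2 The price of relative sparsity

Fix $B,L>0$, $T$, $\gamma$, and a design. Its *price* is

$$\Delta_k=\sup\Big\{\sup_{\|\beta-b\|_1\le B}M_0(\beta)-\sup_{\theta\text{ in the design}}M_0(\theta)\Big\}.$$

Here $\beta$ is stationary. The outer supremum is over all dimensions $K$, decision processes, and standards of care that satisfy the assumptions of Section 6.1, in which $L$ measures overlap. Since we optimize over the selected covariates, a lower bound on $\Delta_k$ applies to every selection method at every sample size.

## 5 Estimation

Given $n$ independent trajectories generated by a known $b$, let $r_\theta$ be the likelihood ratio of a trajectory under $\theta$ and under $b$. We use the weighted importance sampling estimator

$$V_n(\theta)=E_n(r_\theta G)/E_n r_\theta .$$

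Let $\theta_{n,k}$ maximize $V_n$, to within $1/n$, over the recalibrated stagewise design.

## 6 Theory

### 6.1 Assumptions

We use quantitative versions of the usual boundedness and positivity conditions. All logistic policies have mutually absolutely continuous trajectory laws, so it does not matter under which of them the conditions hold almost surely.

**Assumption 1.** $S_t\in[-1,1]^K$ and $S_{t,1}=1$ for all $t$.

**Assumption 2.** $0\le G\le1$.

**Assumption 3.** $|b^\top S_t|\le L$ for all $t\le T$.

We do not require $b$ to be sparse or to have a small $\ell_1$ norm.

### 6.2 Preliminary remarks and results

We first define the exponent. For $a\ge0$, let $I(a)=\sup_{\xi\ge0}(a\xi-\log\cosh\xi)$. Then $I(a)=\infty$ for $a>1$, and

$$I(a)=\tfrac{1+a}2\log(1+a)+\tfrac{1-a}2\log(1-a),\qquad 0\le a\le1.$$

The ratio $I(a)/a$ increases strictly from $0$ to $\log2$ on $(0,1]$. Set

$$\xi_B=\operatorname{arsinh}(\pi/B),\qquad \alpha_B=\sup\{a\in(0,1]:I(a)<a\xi_B\},\qquad \kappa(B)=\alpha_B\xi_B. \tag{1}$$

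**Remark 1.** Since $\sinh(\log2)=3/4$, we have $\kappa(B)=\xi_B$ exactly when $B\le4\pi/3$. Since $I(a)\sim a^2/2$ at zero, $\kappa(B)\sim2\pi^2/B^2$ as $B\to\infty$. For $B=1,2,4,8$, the exponent is approximately $1.86,\ 1.23,\ 0.72,\ 0.27$.

We next define a weighted variation norm in the spirit of Barron (1993). For $z\in[-1,1]^p$ and $w\in\mathbb R^{p+1}$, write $\sigma_w(z)=\sigma(w_0+\sum_lw_lz_l)$. For $F:[-1,1]^p\to\mathbb C$, let

$$\|F\|_*=\inf\Big\{\int(1+\|w\|_1)\,d|\nu|(w):\ F=\int(\sigma_w-\tfrac12)\,d\nu(w)\Big\},$$

where $\nu$ ranges over complex measures. A *mixture of cost $C$* is a function $\int\sigma_w\,d\mu(w)$, where $\mu$ is a probability measure with $\int\|w\|_1\,d\mu\le C$.

**Remark 2.** The norm is countably subadditive. It does not increase when we take real parts, add unused arguments, or permute or identify arguments. If $F$ is real and $\|F\|_*<1$, then $\frac12+F$ is a mixture of cost 1. To see this, take $\nu$ real, reflect its negative part using $\sigma_{-w}=1-\sigma_w$, and put the remaining probability at $w=0$.

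**Lemma 1.** *Let $f\in C^5[-1,1]$, and let $y(z)$ be a linear form whose coefficients have $\ell_1$ norm at most 1. Then $\|f\circ y\|_*\le C\|f\|_{C^5}$, with $C$ absolute. In particular, $\|e^{i\omega^\top z}\|_*\le C(1+\|\omega\|_1)^5$.*

*Proof.* See Appendix A.1.

The next lemma says that a logistic policy can be perturbed slightly in any direction and remain a mixture.

**Lemma 2.** *For every $D>0$ there are $\eta,C_D>0$, independent of $p$, with the following property. If $y(z)$ is a linear form whose coefficients have $\ell_1$ norm at most $D$, and $F$ is real with $\|F\|_*\le\eta$, then $\sigma(y)+F$ is a mixture of cost $C_D$.*

*Proof.* See Appendix A.2.

Our perturbation will cancel the bias of Maurey's sampling. It is built from unbiased estimators of Chebyshev polynomials of a mean.

**Lemma 3.** *For $1\le j\le m$, there is a real polynomial $U_{j,m}(x_1,\dots,x_m)$, affine in each argument, such that $U_{j,m}(x,\dots,x)=\mathsf T_j(x)$ and, for every real $a\in C^7[-1,1]$,*

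$$\|a(v)\,U_{j,m}(x_1,\dots,x_m)\|_*\le Cm^{13}e^{mI(j/m)}\|a\|_{C^7}.$$

*The norm is taken in the variables $(v,x_1,\dots,x_m)$, and $C$ is absolute.*

*Proof.* See Appendix A.3.

Vinayak et al. (2019, Lemma 4.4) bound the supremum norm of such an estimator by $(m+1)e^{j^2/m}$. We need both the stronger norm and the smaller exponent $mI(j/m)$.

### 6.3 Three sources of a polynomial price

**Theorem 1.** *For each of the four designs, the following hold.*

*(i) For all $k\ge1$, $\ \Delta_k\le(1+\gamma)HB^2/(2k)$.*

*(ii) If $k\ge B^2\max(H,\gamma^2H^2)$, then $\Delta_k\ge c_L\,\Omega B^2/k$, where $c_L>0$ depends only on $L$.*

*Proof.* See Appendices A.4 and A.5.

For the frozen stationary design, $\Omega=(1+\gamma)H$, so the two bounds match in $k$, $B$, $T$, and $\gamma$. Part (i) is Maurey's argument, adapted to a policy-dependent state distribution. In part (ii), the cost of freezing already appears in a simple setting: a single decision, made at many hospitals that differ in their propensity to treat.

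### 6.4 An exponentially small price

**Theorem 2.** *Let $0<\kappa'<\kappa(B)$. There are $C$ and $k_0$, depending only on $B,L,\kappa'$, such that the following holds. For all $k\ge k_0$, all $K$, and all $b,\beta\in\mathbb R^K$ with $\|\beta-b\|_1\le B$, there is a random vector $\theta\in\Theta_k^{\rm re}$ satisfying*

$$\big|E\,\sigma(\theta^\top s)-\sigma(\beta^\top s)\big|\le Ce^{-\kappa'k},\qquad E\,kl(b^\top s,\theta^\top s)\le kl(b^\top s,\beta^\top s)+\frac Ck$$

*for every $s\in[-1,1]^K$ with $s_1=1$ and $|b^\top s|\le L$.*

*Proof.* See Appendix A.6.

The law of $\theta$ depends on neither the rewards nor the transitions. These only determine which of its realizations is a good policy. We can now state our main result.

**Theorem 3.** *Consider the recalibrated stagewise design.*

*(i) For $0<\kappa'<\kappa(B)$, there is $C=C(B,L,\kappa')$ such that, for all $k$, $T$, and $\gamma$,*

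$$\Delta_k\le CH\big(\gamma/k+e^{-\kappa'k}\big).$$

*(ii) If $\gamma=0$, then for all $k\ge1$ and all odd $j\ge1$,*

$$\Delta_k\ge\frac{2e^{-j\xi_B}}{\sqrt{B^2+\pi^2}}-e^{-kI(j/k)}.$$

*(iii) If $\gamma=0$, then $\ \lim_{k\to\infty}-k^{-1}\log\Delta_k=\kappa(B)$.*

*Proof.* See Appendix A.7.

**Remark 3.** The proof of (ii) applies to arbitrary nonlinear rules that read a fixed set of $k$ covariates. Thus, the restriction to linear rules costs nothing in the exponent. The proof also uses $b=0$, which describes a balanced randomized trial, and there the frozen and recalibrated sets coincide. Among such trials, $\kappa(B)$ is therefore also the exact exponent for the original single-stage value criterion of Weisenthal et al. (2023a).

Stationary and stagewise designs coincide when $T=0$. Theorems 1 and 3 therefore cover every case and give the following dichotomy.

**Corollary 1.** *Fix $B,L,T,\gamma$, and a design, and let $k(\varepsilon)=\min\{k:\Delta_k\le\varepsilon\}$. As $\varepsilon\to0$, the number $k(\varepsilon)$ is of exact order $1/\varepsilon$ if $\Omega>0$, whereas $k(\varepsilon)\sim\log(1/\varepsilon)/\kappa(B)$ if $\Omega=0$.*

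### 6.5 Learning with logarithmically many changes

**Corollary 2.** *Let $n\ge2$ and $k=\lceil\log n/\kappa(B)\rceil$. There is $C=C(B,L,T)$ such that*

$$\sup_{\|\beta-b\|_1\le B}V_0(\beta)-E\,V_0(\theta_{n,k})\le C\sqrt{\frac{\log n\,\log(nK)}n}.$$

*Proof.* See Appendix A.8.

For fixed $B,L,T$, the examples behind Theorem 1 (ii) need only $K=O(k^2)$. Hence, any estimator that returns a frozen policy needs $k$ of order at least $\sqrt n/\log n$ to offer the same guarantee.

## 7 Discussion

We have determined how quickly the loss from relative sparsity vanishes as more coefficients are allowed to change. The three sources of a polynomial price share a mechanism. A rule that reads $k$ covariates sees the ideal change in the logit with noise of variance about $B^2/k$. The KL penalty charges for this noise directly. A stationary policy repeats the same noise at every stage, so the return can detect it. A frozen policy cannot offset the noise by making the rest of its score steeper. When none of these applies, the noise can replace part of the randomization that a logistic policy already contains.

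Each of the three features has benefits. The KL penalty, in particular, keeps the estimand finite. Theorem 3 (i) shows that its contribution to the price shrinks in proportion to $\gamma$. The contribution of freezing does not, but it can be removed by fitting a single additional parameter.

Our results have limitations. They concern the worst case. We have not optimized the constants in Theorem 2, and our proof gives a $k_0$ that grows exponentially in $B+L$. The mixture gives probability $O(1/k)$ to policies that may be far from $\beta$, and it does not restrict the sign of $c$. The lower bound for stationarity uses a history-dependent outcome. Finally, Corollary 2 assumes a known standard of care and a best-subset search. Efficient selection, and post-selection inference with an estimated recalibration slope, are natural directions for future work.

## References

Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory* 39, 930–945.

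Boas, R. P. (1954). *Entire Functions*. Academic Press.

Cox, D. R. (1958). Two further applications of a model for binary regression. *Biometrika* 45, 562–565.

Güntürk, C. S. and Li, W. (2022). Approximation with one-bit polynomials in Bernstein form. arXiv:2112.09183.

Hobson, E. W. (1931). *The Theory of Spherical and Ellipsoidal Harmonics*. Cambridge University Press.

Holtz, O., Nazarov, F. and Peres, Y. (2011). New coins from old, smoothly. *Constructive Approximation* 33, 331–363.

Keane, M. S. and O'Brien, G. L. (1994). A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation* 4, 213–219.

Koskela, J., Karvonen, T., Łatuszyński, K. and Spanò, D. (2025). A debiased Bernoulli factory and unbiased estimation of a probability. arXiv:2510.01941.

Nacu, Ş. and Peres, Y. (2005). Fast simulation of new coins from old. *Annals of Applied Probability* 15, 93–115.

Olver, F. W. J. et al., eds. (2010). *NIST Handbook of Mathematical Functions*. Cambridge University Press.

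Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, exposé 5.

Schulman, J., Levine, S., Abbeel, P., Jordan, M. and Moritz, P. (2015). Trust region policy optimization. *ICML*.

Shalev-Shwartz, S., Shamir, O. and Sridharan, K. (2011). Learning kernel-based halfspaces with the 0-1 loss. *SIAM Journal on Computing* 40, 1623–1646.

Shalev-Shwartz, S., Srebro, N. and Zhang, T. (2010). Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM Journal on Optimization* 20, 2807–2832.

Steyerberg, E. W. et al. (2004). Validation and updating of predictive logistic regression models: a study on sample size and shrinkage. *Statistics in Medicine* 23, 2567–2586.

Taylor, J. (2026). Dice enterprises and polynomial approximation: uniform query tails. arXiv:2610.38964.

Vinayak, R. K., Kong, W., Valiant, G. and Kakade, S. M. (2019). Maximum likelihood estimation for learning populations of parameters. arXiv:1902.04553.

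Weisenthal, S. J. (2026). An adaptive variance estimator for relative sparsity. arXiv:2605.02112.

Weisenthal, S. J., Thurston, S. W. and Ertefaie, A. (2023a). Relative sparsity for medical decision problems. arXiv:2211.16566.

Weisenthal, S. J., Thurston, S. W. and Ertefaie, A. (2023b). Inference for relative sparsity. arXiv:2306.14297.

## A Appendix

### A.1 Proof of Lemma 1

Extend $f$ to a function supported in $[-2,2]$ with comparable $C^5$ norm. Define

$$J_mg(y)=Eg(y-2^{-m}\Lambda),\qquad f_0=f,\qquad f_{m+1}=f_m-J_mf_m,$$

and let $[g]=\int(1+|t|)|g(t)|\,dt$. Translation by $h$ multiplies $[g]$ by at most $1+|h|$. This fact, together with Taylor's formula and $E\Lambda=0$, gives

$$[g-J_mg]\le(2+2^{-m}E|\Lambda|)[g],\qquad [g-J_mg]\le C4^{-m}[g''].$$

The operators $J_m$ commute with differentiation. Using the second bound at indices $m-1$ and $m-2$, and the first at the earlier indices, we obtain

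$$[f_m']\le C\,16^{-m}2^m\|f\|_{C^5}=C\,8^{-m}\|f\|_{C^5}.$$

For $m\le1$, this follows from the first bound alone.

Each $f_m$ vanishes at $\pm\infty$. Hence $\int f_m'=0$, and $f_m\to0$ uniformly. Telescoping gives

$$f(y)=\sum_{m\ge0}J_mf_m(y)=\sum_{m\ge0}\int\big\{\sigma(2^m(y-t))-\tfrac12\big\}f_m'(t)\,dt.$$

After substituting $y=y(z)$, the logistic function indexed by $(m,t)$ has $1+\|w\|_1\le2^{m+1}(1+|t|)$. Therefore $\|f\circ y\|_*\le\sum_m2^{m+1}[f_m']\le C\|f\|_{C^5}$. For the last claim, take $f(y)=e^{i\|\omega\|_1y}$. ∎

### A.2 Proof of Lemma 2

Let $W$ be independent of $\Lambda$, with density $1/(\pi\cosh w)$. The characteristic functions of $\Lambda$ and $W$ are $\pi t/\sinh(\pi t)$ and $1/\cosh(\pi t/2)$. They give the classical fact that $\Lambda/2+W$ has the law of $\Lambda$. Thus $\sigma(y)=E\sigma(2(y-W))$.

Let $\rho_t(y)=E\{\sigma(2(y-W))\mid|W|>t\}-\frac12$. By the symmetry of $W$, $\rho_t\to0$ in $C^5[-D,D]$ as $t\to\infty$. By Lemma 1, we can fix $t$, depending only on $D$, so that $\|\rho_t\circ y\|_*\le1/3$. Put $p_0=P(|W|>t)$ and $\eta=p_0/3$. Then

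$$\sigma(y)+F=E\big\{\sigma(2(y-W))1_{|W|\le t}\big\}+p_0\big\{\tfrac12+\rho_t(y)+F/p_0\big\}.$$

By Remark 2, the last expression in braces is a mixture of cost 1. The result follows with $C_D=2(D+t)+1$. ∎

### A.3 Proof of Lemma 3

*Step 1: products.* Let $\Pi_\phi=\prod_{l=1}^m(\cos\phi+ix_l\sin\phi)$ for $0<\phi<\pi$. We claim that

$$\|a(v)\Pi_\phi\|_*\le Cm^{10}\|a\|_{C^7}. \tag{2}$$

We use a classical interpolation identity (Boas, 1954, Chapter 11). For $0<\psi<\pi$ and $|y|\le1$,

$$\cos\psi+iy\sin\psi=\sum_{q\in\mathbb Z}(-1)^q\frac{\sin^2\psi}{(\psi+q\pi)^2}\,e^{i(\psi+q\pi)y}.$$

It follows from the Fourier series of $e^{-i\psi y}(\cos\psi+iy\sin\psi)$ on $[-1,1]$. Setting $y=1$ shows that the absolute values of the coefficients sum to 1.

Let $h=1+1/m$, and write $\cos\phi+ih\sin\phi=\varrho e^{i\psi}$, where $\varrho\le h$. Taking $y=x/h$ gives

$$\cos\phi+ix\sin\phi=\sum_qc_qe^{i\omega_qx}\quad(|x|\le h),\qquad\sum_q|c_q|\le h.$$

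For $|x|\le1$, shift $x$ by a sum of five independent uniform variables on $[-\frac1{5m},\frac1{5m}]$, and average. The left side is affine, so it is unchanged. The new coefficients satisfy $|c_q'|\le|c_q|\min(1,5m/|\omega_q|)^5$, and therefore

$$\sum_q|c_q'|\Big(1+\frac{|\omega_q|}{5m^2}\Big)^5\le h^6.$$

Next, extend $a$ to a function of period 4 with comparable $C^7$ norm. Its Fourier coefficients satisfy $\sum_q|\hat a_q|(1+\pi|q|/2)^5\le C\|a\|_{C^7}$.

Multiply these $m+1$ series. The frequency vector $(\omega^{(0)},\dots,\omega^{(m)})$ of each term satisfies

$$1+\|\omega\|_1\le5m^2\,(1+|\omega^{(0)}|)\prod_{l=1}^m\Big(1+\frac{|\omega^{(l)}|}{5m^2}\Big).$$

Lemma 1 and $h^{6m}\le e^6$ now give (2).

*Step 2: extracting $\mathsf T_j$.* Let $P_m$ be the Legendre polynomial, and let $P_m^l(z)=(1-z^2)^{l/2}P_m^{(l)}(z)$. We use three classical facts (Hobson, 1931; Olver et al., 2010, Chapter 14). For $1\le j\le m$ and $0\le l\le m$,

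$$(\cos\phi+ix\sin\phi)^m=P_m(\cos\phi)+2\sum_{l=1}^m\frac{i^l\,m!}{(m+l)!}P_m^l(\cos\phi)\,\mathsf T_l(x),$$

$$\int_0^\pi P_m^j(\cos\phi)P_m^l(\cos\phi)\frac{d\phi}{\sin\phi}=\frac{(m+j)!}{j\,(m-j)!}\,1_{l=j},\qquad |P_m^j(\cos\phi)|^2\le\frac{(m+j)!}{(m-j)!}.$$

The first two imply that

$$\mathsf T_j(x)=\int_0^\pi(\cos\phi+ix\sin\phi)^mg(\phi)\,d\phi,\qquad g(\phi)=\frac{j\,(m-j)!}{2\,i^j\,m!}\,\frac{P_m^j(\cos\phi)}{\sin\phi}.$$

Define $U_{j,m}=\operatorname{Re}\int_0^\pi\Pi_\phi\,g(\phi)\,d\phi$. It is affine in each argument and has the required diagonal.

On $[0,\pi]$, the function $P_m^j(\cos\phi)=\sin^j\phi\,P_m^{(j)}(\cos\phi)$ is a trigonometric polynomial of degree at most $m$ that vanishes at both endpoints. Bernstein's derivative inequality bounds its absolute value by $\frac\pi2m\sin\phi$ times its supremum norm. The third fact then gives

$$\int_0^\pi|g|\le Cm^2\frac{\sqrt{(m+j)!\,(m-j)!}}{m!}=Cm^2\sqrt{\binom{2m}m\Big/\binom{2m}{m+j}}\le Cm^3e^{mI(j/m)}.$$

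The last step uses $\binom{2m}m\le4^m$ and the entropy bound $\binom{2m}{m+j}\ge4^me^{-2mI(j/m)}/(2m+1)$.

The functions $a\Pi_\phi$ span a finite-dimensional space on which $\|\cdot\|_*$ is a norm. The triangle inequality for integrals and (2) complete the proof. ∎

### A.4 Proof of Theorem 1 (i)

For a stationary policy $\theta$ and a direction $v$, write $p_t=\sigma(\theta^\top S_t)$ and

$$U=\sum_t(A_t-p_t)\,v^\top S_t,\qquad Q=\sum_tp_t(1-p_t)(v^\top S_t)^2\le H\|v\|_1^2/4.$$

Differentiating the likelihood ratio twice, and using $0\le G\le1$, gives

$$v^\top\nabla^2M_0(\theta)\,v=E_\theta\{G(U^2-Q)\}-\gamma E_bQ\ge-(1+\gamma)H\|v\|_1^2/4.$$

Let $\|\beta-b\|_1\le B$. Choose independent and identically distributed vectors

$$\zeta_1,\dots,\zeta_k\in\{0,\pm e_1,\dots,\pm e_K\},\qquad E\zeta_l=(\beta-b)/B. \tag{3}$$

The martingale $\beta+k^{-1}\sum_{i\le l}\{B\zeta_i-(\beta-b)\}$, for $l=0,\dots,k$, starts at $\beta$ and ends in $\Theta_k^{\rm fr}$. Its increments have $\ell_1$ norm at most $2B/k$. By Taylor's formula, each step lowers the expectation of $M_0$ by at most $(1+\gamma)HB^2/(2k^2)$.

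Summing over the $k$ steps proves the bound for the frozen stationary design, which is contained in the other three. ∎

### A.5 Proof of Theorem 1 (ii)

*A family of problems.* Draw a latent variable $Z\in[-1,1]$. Given $Z$, draw independent $X_1,\dots,X_N\in\{-1,1\}$ with mean $Z$, where $N\ge k$. The state is $(1,X_1,\dots,X_N,0)$ at every stage $t\le T$. At time $T+1$, its last coordinate becomes a Bernoulli outcome whose mean $\mu$ depends on $Z$ and the actions. The reward is the last coordinate of the next state, so $G$ is this outcome. Actions depend only on observed states, and integrating out $Z$ therefore gives transition kernels that do not depend on the policy.

Unless stated otherwise, $b=0$. Let $\beta-b$ put weight $B/N$ on each $X_i$. Since $E|N^{-1}\sum_iX_i-Z|\le N^{-1/2}$, the value and divergence of $\beta$ are within $O(N^{-1/2})$ of those of an *oracle* that adds $BZ$ to the behavioral logit. We compare sparse policies with this oracle and then let $N\to\infty$.

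*A two-point bound.* In this proof, $Z=\pm1/(2\sqrt k)$ with equal probabilities, and $\pm$ always denotes the sign of $Z$. Put $d=B/(2\sqrt k)$. The hypothesis on $k$ gives $d\le1/(2\sqrt H)$ and $\gamma Hd\le1/2$.

The two conditional laws of any $k$ of the $X_i$ have squared Hellinger affinity $(1-\frac1{4k})^k\ge\frac34$. Their total variation distance is thus at most $1/2$. By Le Cam's argument, for any function $\psi$ of $k$ of the $X_i$ and any nonnegative losses $\ell_+,\ell_-$,

$$E\,\ell_\pm(\psi)\ge\tfrac14\inf_x\{\ell_+(x)+\ell_-(x)\}. \tag{4}$$

*(a) The KL penalty.* Take

$$\mu=\tfrac12\pm\tfrac12\gamma\sinh(d)\sum_t(2A_t-1).$$

This lies in $[0,1]$ because $\sinh d\le2d$. Write the treatment probability at stage $t$ as $(1+y_t)/2$. Then

$$M_0=\tfrac12+\sum_tEf_\pm(y_t),\qquad f_\pm(y)=\tfrac\gamma2\{\pm y\sinh d+\log(1-y^2)\}.$$

We have $f_\pm''\le-\gamma$, and $f_\pm$ is maximized at the oracle's choice, $\pm\tanh(d/2)$. The losses $\max f_\pm-f_\pm(y)$ therefore sum to at least $\gamma\tanh^2(d/2)$. Applying (4) at each stage gives, for every design,

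$$\Delta_k\gtrsim\gamma Hd^2. \tag{5}$$

*(b) Stationarity.* Suppose that the design is stationary and $H\ge2$. Let $h\ge H/5$ be the largest odd integer not exceeding $H/2$. Let $Y_1,Y_2\in\{-1,1\}$ be the majority signs of $2A_t-1$ in two disjoint blocks of $h$ stages.

Given the covariates, a stationary policy has the same treatment probability $p$ at every stage. The $Y_i$ are then independent with a common mean $\chi(p)$, where $\chi(1-p)=-\chi(p)$ and

$$\chi'(p)=2h\binom{h-1}{(h-1)/2}\{p(1-p)\}^{(h-1)/2}.$$

On $[\frac12,\sigma(d)]$, we have $(2p-1)^2\le1/(16H)$, so $\chi'(p)\gtrsim\sqrt H$. Hence $o=\chi(\sigma(d))\gtrsim\sqrt H\,d$. Take

$$\mu=\tfrac12-\tfrac18(Y_1\mp o)(Y_2\mp o)\in[0,1].$$

The loss in value relative to the oracle is $\ell_\pm(p)=\frac18(\chi(p)\mp o)^2$. By (4), its expectation is at least $o^2/16\gtrsim Hd^2$.

*(c) Freezing.* Suppose that the design is frozen. Add to the state the indicators of $2N$ equally likely hospitals, independent of $(Z,X)$. Let $b$ have coefficient $L$ on half of these indicators, $-L$ on the other half, and zero elsewhere. Write $u=b^\top S_0$ and $z=BZ\in\{-d,d\}$, and take

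$$\mu=\tfrac12+\operatorname{sgn}(u)\,\sigma'(z-u)\,(A_0-\tfrac12).$$

At stage 0, a frozen policy changes at most $k$ hospital coefficients. Undoing those changes alters its value by at most $k/(2N)$. Its logit is then $u+\psi$, where $\psi$ is a function of $k$ of the $X_i$. Averaging over $u$, its conditional value is, up to a term that does not involve the policy,

$$g_z(\psi)=\tfrac12\{\sigma'(z-L)\sigma(\psi+L)-\sigma'(z+L)\sigma(\psi-L)\}.$$

Let $\varphi(x)=\sigma'(x+L)/\sigma'(x-L)$. Then

$$g_z'(x)=\tfrac12\sigma'(z-L)\sigma'(x-L)\{\varphi(x)-\varphi(z)\},$$

$$(\log\varphi)'(x)=-2\{\sigma(x+L)-\sigma(x-L)\}<0.$$

Thus $g_z$ increases up to the oracle's choice $x=z$ and decreases afterward. Moreover, $|g_z'(x)|\ge c_L'|x-z|$ for $x,z\in[-1,1]$, where $c_L'>0$ depends only on $L$.

Any $x\le0$ therefore loses at least $c_L'd^2/2$ when $z=d$, and any $x\ge0$ loses at least as much when $z=-d$. By (4), the expected loss in value is at least $c_L'd^2/8$.

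*Combining the bounds.* The oracle has divergence at most $Hd^2/8$, and every competitor has nonnegative divergence. A loss in value of $\ell$ in (b) or (c) thus gives $\Delta_k\ge\ell-\gamma Hd^2/8$. Together with (5), this gives $\Delta_k\gtrsim\ell$. Averaging the bounds that apply to the design proves the result.

The approximation errors above are $O(N^{-1/2}+k/N)$. For fixed $B,L,T,\gamma$, a sufficiently large multiple of $k^2$ therefore suffices for $N$. ∎

### A.6 Proof of Theorem 2

By (1), we can choose $\alpha\in(0,1]$ and $\xi$ such that

$$I(\alpha)/\alpha<\xi<\xi_B,\qquad\alpha\xi>\kappa'.$$

Constants in this proof depend only on $B,L,\alpha,\xi$.

*Step 1: expansion.* For $v,x\in[-1,1]$, write

$$\sigma(Lv+Bx)=\sum_{j\ge0}a_j(v)\,\mathsf T_j(x). \tag{6}$$

If $|\operatorname{Im}\vartheta|\le\xi$, then $|\operatorname{Im}(Lv+B\cos\vartheta)|\le B\sinh\xi<\pi$. On this strip, $\sigma$ and each of its derivatives are analytic and bounded. Shifting the contour in the Fourier integral for $a_j$ gives $\|a_j\|_{C^7}\le Ce^{-j\xi}$.

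*Step 2: bias correction.* Take variables $x_1,\dots,x_k\in[-1,1]$, with average $\bar x$. For $1\le j\le\alpha k$, let $m=m_j=\lceil j/\alpha\rceil$. Then $j\le m\le k$. Since $j/m\le\alpha$, we also have $mI(j/m)\le jI(\alpha)/\alpha$.

Let $\bar U_j$ be the average of $U_{j,m}(x_{i_1},\dots,x_{i_m})$ over all tuples of distinct indices. Because $U_{j,m}$ is affine in each argument, its average over *all* tuples is $\mathsf T_j(\bar x)$. The fraction of tuples with a repeated index is at most $m^2/(2k)$, so the weights of the two averages differ by at most $m^2/k$ in $\ell_1$. By Remark 2 and Lemma 3,

$$\big\|a_j(v)\{\bar U_j-\mathsf T_j(\bar x)\}\big\|_*\le\frac{Cm_j^{15}}k\,e^{-j(\xi-I(\alpha)/\alpha)}.$$

These bounds are summable in $j$. Therefore

$$F=\sum_{1\le j\le\alpha k}a_j(v)\{\bar U_j-\mathsf T_j(\bar x)\}$$

satisfies $\|F\|_*\le C_1/k$, with $C_1$ independent of $k$.

*Step 3: a probability mixture.* Let $y=Lv+B\bar x$. Take $\eta$ from Lemma 2 with $D=L+B$, and put $\tau=C_1/(\eta k)$. For $k\ge k_0=\lceil C_1/\eta\rceil$, we have $\tau\le1$ and

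$$\sigma(y)+F=(1-\tau)\,\sigma(y)+\tau\{\sigma(y)+F/\tau\}. \tag{7}$$

By Lemma 2, the expression in braces is a mixture of cost $C_D$. Thus (7) is a mixture of logistic functions of $(v,x_1,\dots,x_k)$.

Draw their coefficients $w=(w_0,w_v,w_1,\dots,w_k)$ from this mixture. Independently, draw $\zeta_1,\dots,\zeta_k$ as in (3). Set

$$\theta=(w_v/L)\,b+w_0e_1+\sum_{l=1}^kw_l\zeta_l\ \in\Theta_k^{\rm re}.$$

*Step 4: verification.* Fix $s$, and put $u=b^\top s$, $v=u/L$, and $X_l=\zeta_l^\top s$. The $X_l$ are independent, lie in $[-1,1]$, and have mean $x=(\beta-b)^\top s/B$. Hence $E\bar U_j(X_1,\dots,X_k)=\mathsf T_j(x)$. Averaging first over $w$ and then over the $\zeta_l$ gives

$$E\sigma(\theta^\top s)=\sum_{j\le\alpha k}a_j(v)\,\mathsf T_j(x)+\sum_{j>\alpha k}a_j(v)\,E\mathsf T_j(\bar X).$$

By (6), this differs from $\sigma(\beta^\top s)$ by at most $2\sum_{j>\alpha k}|a_j(v)|\le Ce^{-\kappa'k}$.

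For the divergence, consider the two components of (7). The first has logit $u+B\bar X$, with mean $\beta^\top s$ and variance at most $B^2/k$. Its expected divergence is at most $kl(u,\beta^\top s)+B^2/(8k)$. In the second, $kl(u,\theta^\top s)\le L+\|w\|_1$, so its contribution is at most $\tau(L+C_D)\le C/k$. ∎

### A.7 Proof of Theorem 3

*(i)* For $k\ge k_0$, draw $\theta^{(0)},\dots,\theta^{(T)}$ independently from the law in Theorem 2. The likelihood ratio of a trajectory is a product over stages. Therefore $EV_0(\theta)$ is the value of the policy that treats with probability $E\sigma(\theta^{(0)\top}s)$ in state $s$.

Couple this policy with $\beta$ until their actions first differ. This gives $EV_0(\theta)\ge V_0(\beta)-CHe^{-\kappa'k}$. The divergence is a sum of expectations under $b$, so $E\,KL_0(\theta)\le KL_0(\beta)+CH/k$. The supremum of $M_0$ over the design is at least $EM_0(\theta)$, which proves the bound. For $k<k_0$, use Theorem 1 (i) and enlarge $C$.

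*(ii)* Define $\xi^{(q)}>0$ by $\sinh\xi^{(q)}=(2q+1)\pi/B$, so that $\xi^{(0)}=\xi_B$. The partial fraction expansion of $\tanh$ gives

$$\sigma(Bx)-\frac12=\frac2B\sum_{q\ge0}\frac x{x^2+\sinh^2\xi^{(q)}}.$$

Summing a geometric series gives

$$\frac x{x^2+\sinh^2\xi}=\frac2{\cosh\xi}\sum_{j\text{ odd}}(-1)^{(j-1)/2}e^{-j\xi}\,\mathsf T_j(x).$$

Fix an odd $j$, and let $\epsilon=(-1)^{(j-1)/2}$. All terms contribute to the coefficient $a_j(0)$ in (6) with sign $\epsilon$. Keeping only $q=0$, we get

$$\epsilon\,a_j(0)\ge\frac{4e^{-j\xi_B}}{\sqrt{B^2+\pi^2}}. \tag{8}$$

Use the family of problems in Appendix A.5 with $b=0$. Let $Z=\cos\vartheta$, where $\vartheta$ is uniform on $[0,2\pi]$, and take

$$\mu=\tfrac12+\epsilon\,\mathsf T_j(Z)(A_0-\tfrac12).$$

By the orthogonality of the Chebyshev polynomials, the oracle has value $\frac12+\epsilon a_j(0)/2$.

Now consider any policy whose treatment probability at stage 0 is a function $\psi$ of $k$ of the $X_i$. Its value is $\frac12+\epsilon E\{\mathsf T_j(Z)P(Z)\}$, where

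$$P(z)=\sum_{x\in\{-1,1\}^k}\psi(x)\prod_{l=1}^k\frac{1+x_lz}2.$$

At $z=\cos(\vartheta+i\xi)$, we have $|1+z|+|1-z|=2\cosh\xi$. Since $0\le\psi\le1$, it follows that $|P(z)|\le\cosh^k\xi$. Shifting the contour gives

$$|E\{\mathsf T_j(Z)P(Z)\}|=\Big|\frac1{2\pi}\int_0^{2\pi}P(\cos\vartheta)e^{ij\vartheta}d\vartheta\Big|\le\inf_{\xi\ge0}e^{-j\xi}\cosh^k\xi=e^{-kI(j/k)}.$$

Combining this with (8), and letting $N\to\infty$, proves (ii).

*(iii)* Part (i) gives $\liminf-k^{-1}\log\Delta_k\ge\kappa(B)$. For the other direction, fix $a>\alpha_B$, so that $I(a)/a>\xi_B$. Let $j$ be the smallest odd integer with $j\ge ak$. Then $kI(j/k)\ge jI(a)/a$, so the second term in (ii) is negligible relative to the first. Hence $\limsup-k^{-1}\log\Delta_k\le a\xi_B$. Let $a\downarrow\alpha_B$. ∎

### A.8 Proof of Corollary 2

Since $0\le V_n\le1$ and $V_n(\theta)-E_n(r_\theta G)=V_n(\theta)(1-E_nr_\theta)$,

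$$|V_n(\theta)-V_0(\theta)|\le|(E_n-E_b)(r_\theta G)|+|(E_n-E_b)r_\theta|.$$

Because $\sigma(y)=P(\Lambda<y)$ and the intercept is free, $r_\theta$ is an average of likelihood ratios of deterministic stagewise rules $1\{\tilde\theta^{(t)\top}s>0\}$ with $\tilde\theta^{(t)}\in\Theta_k^{\rm re}$. It suffices to bound the two empirical processes over these rules. Their ratios are at most $(1+e^L)^H$.

At one stage, the rules form a union of at most $K^k$ classes, each of Vapnik-Chervonenkis dimension at most $k+2$. By Sauer's lemma, they produce at most $\{K^k(n+1)^{k+2}\}^H$ patterns of decisions on $n$ trajectories. Symmetrization and the maximal inequality for finite classes give

$$E\sup_\theta|V_n(\theta)-V_0(\theta)|\le C(L,T)\sqrt{k\log(nK)/n}.$$

The expected regret is at most twice this quantity, plus $1/n$, plus the price $\Delta_k$ at $\gamma=0$. By Theorem 3 (i) with $\kappa'=\kappa(B)/2$, that price is at most $Cn^{-1/2}$. ∎
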